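# A Short Proof of Quadratic Convergence for a Corrected Polak–Tits Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In a 1980 memorandum, Polak and Tits proposed a recursive quadratic programming method for semi-infinite problems which refines a mesh according to the step length. Their quadratic convergence theorems are false as stated there: on a convex problem in two variables the rate is only linear. We restore two terms missing from the quadratic program and match multipliers to constraints by position. For this algorithm, started on a sufficiently fine mesh, we prove local Q-quadratic convergence under their hypotheses on the problem. The proof rests on Taylor's formula and one linear system. A stabilized version, with a simplified first order phase, attains the same rate from any start, provided that its iterates are bounded, the constraints have finitely many local maximizers, and all stationary points are nondegenerate solutions.

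**Keywords:** semi-infinite optimization, recursive quadratic programming, discretization, quadratic convergence.

## 1. Introduction.

A constraint $\phi(x,\omega)\le0$, imposed for every $\omega$ in an interval, is usually active at only finitely many points. Polak and Tits [1] exploit this by linearizing it only at the local maximizers of $\phi(x,\cdot)$ on a mesh, whose width they keep below a multiple of the step length. Their main result, [1, Theorem 5.1], asserts local R-quadratic convergence. Their global result, [1, Theorem 5.2], rests on it. We refer throughout to the memorandum, and have not compared it with the journal version.

Neither theorem holds as printed (Section 4). The algorithm corrects the value of each constraint for the displacement of its maximizer, but leaves the gradient and the Hessian uncorrected. We prove the main result with all three corrected (Theorem 3.1). No hypothesis on the problem is added, and the rate is strengthened to Q-quadratic. The initial mesh must be fine enough, as it must in the proof in [1], and the iteration may stop at the exact solution.

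The usual analysis of such methods has three stages. The implicit function theorem reduces the problem to a finite one [2,3]. The computed data are then compared with those of the reduced problem, as in [4]. Finally one applies or adapts a convergence theorem for finite problems [5,6,7]. The argument in [1] follows this route, with three lemmas left unproved. Even the recent elementary treatment of the last stage in [8] relies on a sensitivity theorem for nonlinear programs.

We replace the three stages by a substitution. The exact step $x^*-x$ satisfies the equations of the discretized quadratic program up to second order, as one sees by eliminating one unknown from three Taylor expansions. The mesh test then absorbs the discretization error. No reduced problem is constructed, and no implicit function, fixed point or sensitivity theorem is used.

Several ingredients are known. The curvature term in the Hessian, and Newton's method with the maximizers as extra unknowns, are classical [2,3]; this is the closest earlier work. The corrected gradient is the implicit estimator analyzed in [9, Proposition 3]. The corrected value and the mesh test come from [1,10], and first order information on the maximizers is also used in [11]. Solving the quadratic program on its active set is a textbook device [12, Section 18.1]. Our contribution is the direct argument and the counterexample.

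Section 5 adds stabilization, using the switching rule of [1,13]. Its first order phase is a simplified relative of the one in [1,14], with a refinement rule of the type found in [15]. No cited result is used in our proofs.

## 2. Problem Statement and Preliminaries.

The problem in [1] has $m$ ordinary constraints and $p$ constraints indexed by a compact interval $\Omega$. Let $T\subset\mathbb R$ be a disjoint union of $m$ points and $p$ translates of $\Omega$. The problem then reads

$$\min\{f(x)\mid \phi(x,\omega)\le0\ \ \forall\omega\in T\},\qquad x\in\mathbb R^n, \tag{2.1}$$

with $\phi$ scalar. Points of $T$ that are not interior, including the isolated ones, are called *endpoints*. Gradients are columns.

**Assumption 2.1.** Both $f$ and $\phi$ are of class $C^3$. □

The mesh $T_q$ contains the isolated points and divides each interval into $q$ cells of width $\Delta_q$. Let $\psi(x)$ and $\psi_q(x)$ be the maxima of $\phi(x,\cdot)$ over $T$ and $T_q$, and write $u_+=\max(u,0)$. Fix $\varepsilon\in(0,\infty]$. A mesh point $\omega$ is a *peak* at $x$ if it passes two tests:

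* $\phi(x,\omega)$ exceeds the value at its left neighbor and is at least the value at its right neighbor, counting only neighbors in the same interval;
* $\phi(x,\omega)\ge\psi_q(x)_+-\varepsilon$.

Each peak carries a value $a$, a gradient $b$ and a Hessian $H$. If it is interior, $\phi_{\omega\omega}<0$ and $|\phi_\omega|\le2\Delta_q|\phi_{\omega\omega}|$, we call it *corrected* and set

$$a=\phi-\frac{\phi_\omega^2}{\phi_{\omega\omega}},\qquad b=\phi_x-\frac{\phi_{x\omega}\phi_\omega}{\phi_{\omega\omega}},\qquad H=\phi_{xx}-\frac{\phi_{x\omega}\phi_{x\omega}^T}{\phi_{\omega\omega}}, \tag{2.2}$$

all evaluated at $(x,\omega)$. Otherwise $(a,b,H)=(\phi,\phi_x,\phi_{xx})$. In either case, uniformly for bounded $x$,

$$a=\phi+O(1/q),\qquad b=\phi_x+O(1/q). \tag{2.3}$$

The data in [1, (5.18)–(5.20)] contain the first fraction in (2.2) but not the other two.

**Definition 2.1.** A feasible point $x^*$ is a *regular solution* if the following hold.

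(i) On each copy of $\Omega$, all zeros of $\phi_\omega(x^*,\cdot)$ are simple, and none is an active endpoint. Hence the *active* points, where $\phi(x^*,\cdot)=0$, form a finite set $\{\omega_1^*,\dots,\omega_k^*\}$.

(ii) The vectors $b_i^*=\phi_x(x^*,\omega_i^*)$ are linearly independent, and $\nabla f(x^*)+\sum_i\mu_i^*b_i^*=0$ with all $\mu_i^*>0$.

(iii) $W^*=\nabla^2f(x^*)+\sum_i\mu_i^*H_i^*$ is positive definite on the orthogonal complement of the $b_i^*$. Here $H_i^*$ is given by (2.2) at $(x^*,\omega_i^*)$ if $\omega_i^*$ is interior, and is $\phi_{xx}(x^*,\omega_i^*)$ otherwise. □

The hypotheses of [1, Theorem 5.1] imply regularity. Assumption 3.1 of [1] gives (i). Definition 3.1 of [1] gives (ii), and gives (iii) with $\phi_{xx}$ in place of $H_i^*$. This suffices, because $H_i^*-\phi_{xx}$ is positive semidefinite.

Given a regular solution, choose $\delta>0$ so that the sets $V_i=\{\omega\in T:|\omega-\omega_i^*|\le3\delta\}$ are disjoint and connected, and so that:

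* if $\omega_i^*$ is interior, $V_i$ is interior and $\phi_{\omega\omega}(x^*,\cdot)<0$ on it;
* otherwise, $V_i$ is a point or $\phi_\omega(x^*,\cdot)\ne0$ on it.

Let $U_i=\{\omega\in T:|\omega-\omega_i^*|\le\delta\}$. A *multiplier* $\mu$ is a finite collection of weights placed at points of $T$. The error of $z=(x,\mu)$ is

$$e(z)=\|x-x^*\|+\sum_i|\mu(U_i)-\mu_i^*|+\sum_{\omega\notin\bigcup U_i}|\mu(\omega)|. \tag{2.4}$$

This is an ordinary distance to $(x^*,\mu^*)$ when $\mu$ has one weight in each $U_i$ and no others, as it will after the first iteration.

## 3. An Implementable Local Algorithm.

Given $z=(x,\mu)$ and $q$, move each weight of $\mu$ to a nearest peak, discarding it if there is none. Call the result $\tilde\mu$, and put $W=\nabla^2f(x)+\sum_\omega\tilde\mu(\omega)H_\omega$. The quadratic program is

$$\min_v\{\langle\nabla f(x),v\rangle+\tfrac12\langle v,Wv\rangle\mid a_\omega+\langle b_\omega,v\rangle\le0\text{ at every peak }\omega\}. \tag{3.1}$$

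**Algorithm 3.1.**

*Parameters.* $\varepsilon\in(0,\infty]$, $\bar c>0$, an integer $\bar q\ge1$.

*Data.* $z_0=(x_0,\mu_0)$.

*Step 0.* Put $\ell=0$ and $q=\bar q$.

*Step 1.* Find a Kuhn–Tucker pair $(v,\nu)$ of (3.1) at $z_\ell$ with $\|v\|$ least.

*Step 2.* If $q\|v\|\le\bar c$, increase $q$ by one and return to Step 1.

*Step 3.* Put $z_{\ell+1}=(x_\ell+v,\nu)$, increase $\ell$ by one and return to Step 1. □

This is Algorithm 5.1 of [1] with the data (2.2), apart from two conventions discussed at the end of this section.

**Theorem 3.1.** Let Assumption 2.1 hold, let $x^*$ be a regular solution, and fix $\varepsilon$ and $\bar c$. There are $C,\rho,q^*>0$, with $C\rho\le\frac12$, such that if $e(z_0)\le\rho$ and $\bar q\ge q^*$, then Step 1 always has a unique solution and

$$e(z_{\ell+1})\le C\,\|x_\ell-x^*\|\,e(z_\ell)\le C\,e(z_\ell)^2. \tag{3.2}$$

The loop in Steps 1–2 can be infinite only if $x_\ell=x^*$, and then $e(x_\ell+v,\nu)\to0$ within the loop. Otherwise $e(z_\ell)\to0$ Q-quadratically.

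The proof needs two lemmas. We write

$$d=x^*-x,\qquad r=\|d\|+1/q.$$

All constants are independent of $z$ and $q$.

**Lemma 3.1.** For small $r$:

(a) Each $V_i$ contains exactly one peak $\omega_i$, and $\omega_i-\omega_i^*=O(r)$. This peak is corrected if $\omega_i^*$ is interior, and equals $\omega_i^*$ otherwise.

(b) All other peaks have $a\le-c$, for a constant $c>0$.

(c) $|\phi_{\omega\omega}|$ is bounded away from zero at interior peaks. Hence $b$ and $H$ are bounded at all peaks.

*Proof.* Let an interior mesh point $\omega$ pass the neighbor test. Then $\phi_\omega(x,\cdot)$ has a zero within $\Delta_q$ of $\omega$, so $\phi_\omega(x^*,\omega)=O(r)$. The zeros of $\phi_\omega(x^*,\cdot)$ are simple, so $\omega$ lies within $O(r)$ of one of them. This proves (c). By the mean value theorem, at $(x,\omega)$ we also have

$$|\phi_\omega|\le\Delta_q\big(|\phi_{\omega\omega}|+O(\Delta_q)\big)\le2\Delta_q|\phi_{\omega\omega}|.$$

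If $\omega_i^*$ is interior, $\phi(x,\cdot)$ is strictly concave near $V_i$, rising at its left end and falling at its right end. The differences of consecutive mesh values therefore decrease strictly and change sign, so exactly one mesh point of $V_i$ passes the neighbor test. If $\omega_i^*$ is an endpoint, $\phi(x,\cdot)$ falls strictly away from it near $V_i$, so it alone passes. In both cases the point passes the $\varepsilon$-test, since its value and $\psi_q(x)_+$ are $O(r)$. This proves (a).

Outside the $V_i$, the function $\phi(x^*,\cdot)$ has a negative upper bound. With (2.3), this proves (b). □

**Lemma 3.2.** For small $r$, the data at $\omega_i$ satisfy

$$a_i+\langle b_i,d\rangle=O(r^2),\qquad b_i+H_id=b_i^*+O(r^2). \tag{3.3}$$

*Proof.* Put $\tau=\omega_i^*-\omega_i=O(r)$. If $\omega_i^*$ is interior, $(\phi,\phi_x,\phi_\omega)$ equals $(0,b_i^*,0)$ at $(x^*,\omega_i^*)$. Expanding about $(x,\omega_i)$ gives

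$$\begin{aligned}
\phi+\langle\phi_x,d\rangle+\phi_\omega\tau&=O(r^2),\\
\phi_x+\phi_{xx}d+\phi_{x\omega}\tau&=b_i^*+O(r^2),\\
\phi_\omega+\langle\phi_{x\omega},d\rangle+\phi_{\omega\omega}\tau&=O(r^2).
\end{aligned}$$

Use the third line to eliminate $\tau$ from the first two. The result is (3.3). At an endpoint, the first two lines without their $\tau$ terms are already (3.3). □

*Proof of Theorem 3.1.* Write $e=e(z)$, and let $e+1/q$, which bounds $r$, be small. By Lemma 3.1(a), the weights in $U_i$ move to $\omega_i$. By Lemma 3.1(c), therefore,

$$W=\nabla^2f(x)+\sum_i\mu_i^*H_i+O(e).$$

Let $B=[b_1\cdots b_k]$ and $a=(a_1,\dots,a_k)^T$, and consider the system

$$M\begin{pmatrix}v\\ \nu\end{pmatrix}=-\begin{pmatrix}\nabla f(x)\\ a\end{pmatrix},\qquad M=\begin{pmatrix}W&B\\ B^T&0\end{pmatrix}. \tag{3.4}$$

As $e+1/q\to0$, $M$ tends to the same matrix formed from $W^*$ and $B^*=[b_1^*\cdots b_k^*]$. That matrix is nonsingular: a null vector $(y,u)$ has $B^{*T}y=0$ and $\langle y,W^*y\rangle=0$, so $y=0$ and then $u=0$. Hence $M^{-1}$ is bounded.

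Substitute $(d,\mu^*)$ for $(v,\nu)$ in (3.4). By Lemma 3.2, the residuals are $a+B^Td=O(r^2)$ and

$$\begin{aligned}
\nabla f(x)+Wd+B\mu^*&=\nabla f(x)+\nabla^2f(x)d+\sum_i\mu_i^*(b_i+H_id)+O(er)\\
&=\nabla f(x^*)+B^*\mu^*+O(r^2+er)=O(r^2+er).
\end{aligned}$$

So the solution of (3.4), with $\nu_i$ placed at $\omega_i$, satisfies

$$e(x+v,\nu)\le C_0\,r\,(e+1/q). \tag{3.5}$$

This solution is the pair chosen in Step 1. Indeed $\nu>0$ and $v=O(r)$, so the remaining constraints are slack by Lemma 3.1(b,c), and $(v,\nu)$ is a Kuhn–Tucker pair. Any Kuhn–Tucker pair $(v',\nu')$ with $\|v'\|\le\|v\|$ also leaves those constraints slack. Then $B\nu'=-\nabla f(x)-Wv'=B\mu^*+O(r)$, whence $\nu'=\mu^*+O(r)>0$. Thus all $k$ constraints are tight, and $(v',\nu')$ solves (3.4).

It remains to remove $q$ from (3.5). Let $e\le\rho$ and $q\ge q^*$, where $\rho+1/q^*$ is small enough for the above and $C_0(\rho+1/q^*)\le\frac12\min(\bar c,1)$. If the step is accepted, then

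$$\frac{\bar c}{q}<\|v\|\le\|d\|+\frac{\bar c}{2}\Big(\|d\|+\frac1q\Big),\qquad\text{so}\qquad\frac1q\le\Big(1+\frac2{\bar c}\Big)\|d\|.$$

Now (3.5) gives (3.2) with $C=C_0(2+2/\bar c)^2$. Decrease $\rho$ so that $C\rho\le\frac12$. Since $q$ never decreases, the argument applies at every iteration.

If no step is accepted, then $q\to\infty$ and $v\to0$. By (3.5), $\|d\|\le\|v\|+r/2$, and in the limit $d=0$. Then $e(x+v,\nu)\le1/(2q)\to0$. □

**Remark.** Take the exact local maximizers that pass the $\varepsilon$-test as peaks, replace $1/q$ by $0$, and omit Step 2. The same argument gives (3.5), which is then the corrected form of the conceptual result [1, Theorem 3.1].

**Computational Considerations.** Algorithm 3.1 differs from [1] in two conventions. First, [1] truncates a large correction, whereas we skip it. Near $x^*$, neither safeguard acts at $\omega_1,\dots,\omega_k$.

Second, [1] passes multipliers from old peaks to new ones by rank. Suppose that Assumptions 3.1 and 3.2 of [1] hold and that $\phi_\omega(x^*,\cdot)\neq0$ at the ends of each interval. The proof of Lemma 3.1 then applies to inactive local maximizers too, and strict convexity excludes peaks near local minimizers. So the peaks correspond in order to the local maximizers of $\phi(x^*,\cdot)$ above level $-\varepsilon$, and the two rules agree near $x^*$.

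Without the endpoint condition, ranks can shift. For $\phi=\omega^2-x\omega-1$ on $[0,1]$ and $\varepsilon=\infty$, the point $0$ is a peak exactly when $x\ge\Delta_q$. Matching by position covers this case as well.

## 4. The Uncorrected Algorithm.

We now show that neither added term in (2.2) can be dispensed with by keeping the gradient of [1]. With $x=(s,t)$ and $\varepsilon=\infty$, consider

$$\min\{s^2+t\mid s\omega-\tfrac12\omega^2-t\le0\ \ \forall\omega\in[-1,1]\}. \tag{4.1}$$

A similar constraint is used for another method in [11, Example 2.1]. The problem is convex. Its only Fritz John point is $x^*=0$, with $\omega^*=0$ and $\mu^*=1$, and it satisfies the hypotheses of [1, Theorem 5.1].

Keep the gradient $b=\phi_x=(\omega,-1)^T$ of [1]. With multiplier $1$ at an interior peak, $W=\operatorname{diag}(w,0)$, where $w=2$ for the Hessian of [1] and $w=3$ for the Hessian in (2.2).

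**Proposition 4.1.** Let $w\in\{2,3\}$ and $\bar c=5/(2w)$. For every sufficiently large $\bar q$, and then every sufficiently small $s_0\neq0$, the iteration with $b=\phi_x$ started at $x_0=(s_0,0)$, $\mu_0=1$ is infinite and satisfies

$$0.1\,|s_\ell|\le|s_{\ell+1}|\le0.7\,|s_\ell|,\qquad|t_\ell|\le|s_\ell|.$$

*Proof.* The only peak $\omega$ is a mesh point nearest to $s$. When it is interior, the unique Kuhn–Tucker pair of (3.1) has $\nu=1$, and the trial point $(s^+,t^+)=x+v$ is given by

$$s^+=s-\frac{2s+\omega}{w},\qquad t^+=\omega s^+-\tfrac12\omega^2+(s-\omega)^2. \tag{4.2}$$

Fix a small $\gamma>0$ and let $\bar q\ge\gamma^{-2}$. Constants in this proof are absolute. Suppose that an iteration begins with

$$0<q|s|\le\tfrac23,\qquad|t|\le\gamma|s|, \tag{4.3}$$

as the first one does. During refinement, $u=q|s|$ grows in increments $|s|\le\gamma$. While $u<1$, the peak is $0$ for even $q$ and $\operatorname{sgn}(s)/q$ for odd $q$. Thus $t^+=O(q^{-2})$ and

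$$q\|v\|=\begin{cases}2u/w+O(\gamma),&q\text{ even},\\(2u+1)/w+O(\gamma),&q\text{ odd}.\end{cases}$$

The first $q$ with $q\|v\|>5/(2w)$ is therefore odd and has $u=\frac34+O(\gamma)$. For this $q$,

$$\frac{s^+}{s}=1-\frac{2+1/u}{w}=1-\frac{10}{3w}+O(\gamma),$$

which is near $-\frac23$ or $-\frac19$. Hence $q|s^+|$ is near $\frac12$ or $\frac1{12}$, and $t^+=O(|s^+|/q)=O(\gamma^2|s^+|)$. So (4.3) holds again, and the result follows by induction. □

The case $w=2$ contradicts [1, Theorem 5.1]. It also contradicts [1, Theorem 5.2], with Assumption 4.1 there read for normalized multipliers. Indeed, for $\eta\ge0.7$ and small $s_0$, every step passes the switching test $\|v\|\le K\eta^j$. The conceptual algorithm has $\omega=s$ and $s^+=-s/2$, so [1, Theorem 3.1] fails too. The case $w=3$ shows that repairing the Hessian alone is not enough.

The condition $\bar q\ge q^*$ is also needed, even with (2.2). For $\bar q=1$ and $\bar c=\frac12$, the mesh remains $\{-1,1\}$, and $s^+=-\operatorname{sgn}(s)/2$ for every $s\ne0$.

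**Remark.** The data of [1] do suffice if $\phi_{x\omega}(x^*,\omega_i^*)=0$ at every active interior point. The omitted terms at the $\omega_i$ are then $O(r^2)$, so Lemma 3.2 and Theorem 3.1 remain valid.

## 5. A Stabilized Algorithm.

For a nonnegative measure $\pi$ on $T$ of mass at most $1$, put $\pi_0=1-\pi(T)$ and

$$R(x,\pi)=\tfrac12\Big\|\pi_0\nabla f(x)+\int\phi_x(x,\cdot)\,d\pi\Big\|^2+\Big(\psi(x)_+-\int\phi(x,\cdot)\,d\pi\Big).$$

Both terms are nonnegative. Call $x$ *stationary* if $R(x,\pi)=0$ for some $\pi$. At a feasible point this is the Fritz John condition.

**Assumption 5.1.** (i) Each $\phi(x,\cdot)$ has finitely many local maximizers. (ii) Every stationary point is a regular solution. □

Part (i) is Assumption 2.2 of [1]. At feasible points, (ii) corresponds to Assumptions 3.1 and 4.1 there. At infeasible points it is an additional constraint qualification. Some such condition is needed, since the assumptions listed in [1, Theorem 5.2] do not exclude infeasible problems. Assumptions 2.1 and 5.1 are in force throughout this section.

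**Procedure 5.1** (restart).

*Data.* $x$, $q$.

*Step 1.* With $\omega$ ranging over the peaks, compute

$$\theta=\min_h\Big[\tfrac12\|h\|^2+\max\big\{\langle\nabla f(x),h\rangle;\ \phi(x,\omega)+\langle\phi_x(x,\omega),h\rangle\big\}\Big]-\psi_q(x)_+, \tag{5.1}$$

its minimizer $h$, and dual weights $(\pi_0,\pi)$, which are nonnegative and sum to $1$.

*Step 2.* If some $\sigma\in\{1,\frac12,\dots,2^{-q}\}$ satisfies

$$\max\{f(x+\sigma h)-f(x),\ \psi_q(x+\sigma h)\}\le\psi_q(x)_+-1/q, \tag{5.2}$$

take the largest, replace $x$ by $x+\sigma h$ and return to Step 1. Otherwise output $(x,\pi/\pi_0)$, or $(x,\pi)$ if $\pi_0=0$. □

Taking $h=0$ shows that $\theta\le0$. The optimality conditions of (5.1) give

$$h=-\pi_0\nabla f-\int\phi_x\,d\pi,\qquad R(x,\pi)=-\theta+\psi(x)_+-\psi_q(x)_+. \tag{5.3}$$

**Algorithm 5.1.**

*Parameters.* Those of Algorithm 3.1, $K>0$, $\eta\in(0,1)$.

*Data.* Any $z_0$.

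*Step 0.* Put $\ell=j=0$ and $q=\bar q$.

*Step 1.* Run Steps 1–2 of Algorithm 3.1 at $z_\ell$, correcting a peak only if also $\phi_{\omega\omega}\le-1/(\ell+1)$. If a program has no Kuhn–Tucker pair, or the resulting step has $\|v\|>K\eta^j$, go to Step 2. Otherwise put $z_{\ell+1}=(x_\ell+v,\nu)$, increase $\ell$ and $j$ by one, and repeat Step 1.

*Step 2.* Increase $q$ by one, and let $z_{\ell+1}$ be the output of Procedure 5.1 from $x_\ell$. Increase $\ell$ by one and return to Step 1. □

**Theorem 5.1.** Let Assumptions 2.1 and 5.1 hold. Suppose that the iterates $x$ of Algorithm 5.1, including those within restarts, and the sums $\sum_\omega|\mu_\ell(\omega)|$ are bounded. Then there is a regular solution $x^*$ such that either the mesh loop is infinite at some $x_\ell=x^*$, or $e(z_\ell)\to0$ Q-quadratically.

**Lemma 5.1.** Suppose that $x\to\hat x$ and $R(x,\pi)\to0$ along a sequence, each $\pi$ having finite support. Then $\hat x$ is a regular solution, $\pi_0>0$ eventually, and $e(x,\pi/\pi_0)\to0$ relative to $\hat x$.

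*Proof.* The measures lie in a weakly compact set, and every cluster point $\hat\pi$ has $R(\hat x,\hat\pi)=0$. So $\hat x$ is regular and $\hat\pi$ is carried by its active points. Linear independence gives $\hat\pi=\hat\pi_0\mu^*$, and hence $\hat\pi_0=1/(1+\sum_i\mu_i^*)$. The whole sequence therefore converges weakly to this measure, which gives the claim. □

**Lemma 5.2.** Procedure 5.1 terminates if its iterates are bounded. Along any sequence of outputs with $x\to\hat x$ and $q\to\infty$, we have $R(x,\pi)\to0$.

*Proof.* While $\psi_q>0$, each step lowers it by at least $1/q$. Afterwards it stays nonpositive, and each step lowers $f$ by at least $1/q$. This proves termination.

Since $\psi_q\to\psi$ uniformly on bounded sets, (5.3) reduces the second claim to $\theta\to0$. Otherwise pass to a subsequence with $\theta\le-c<0$ and $h\to\hat h$.

The points $\omega$ with $\phi(\hat x,\omega)=\psi(\hat x)_+$ are finite in number, and so are strict local maximizers. Each is a limit of peaks: take the leftmost mesh maximizer in a small neighborhood. At these points, (5.1) gives in the limit $\langle\phi_x(\hat x,\omega),\hat h\rangle\le-c$. It also gives $\langle\nabla f(\hat x),\hat h\rangle\le\psi(\hat x)_+-c$.

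Thus $\phi$ decreases along $\hat h$ near these points, while elsewhere it lies below $\psi(\hat x)_+$ by a fixed margin. Also $f$ decreases along $\hat h$ if $\psi(\hat x)_+=0$. So some small $\sigma=2^{-i}$ satisfies

$$\max\{f(\hat x+\sigma\hat h)-f(\hat x),\ \psi(\hat x+\sigma\hat h)\}<\psi(\hat x)_+.$$

Then (5.2) holds far along the subsequence, which is impossible at an output. □

*Proof of Theorem 5.1.* Suppose that $\ell$ and $q$ are large and $e(z_\ell)$ is small relative to a regular solution. By Lemma 3.1(c), the added restriction on $\phi_{\omega\omega}$ has no effect, so Theorem 3.1 applies. By (3.2), each later distance to $x^*$ is an arbitrarily small fraction of the preceding one. Hence the first local step has length at most $2\|x_\ell-x^*\|$, and each later step is at most $\eta$ times as long as its predecessor. If the first is accepted, no further restart occurs.

Suppose that there are infinitely many restarts. Then $q\to\infty$. By the two lemmas, every infinite sequence of outputs has a subsequence along which $e\to0$ for some regular solution. By the preceding paragraph, only finitely many outputs can be followed by an accepted step, so $j$ is eventually constant. But along such a subsequence the local step tends to zero, and is therefore eventually accepted. This is a contradiction.

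After the last restart there are two cases.

* The mesh loop is infinite at some $\ell$. Then $x=x_\ell$ is fixed, $W$ is bounded and $\|v\|\le\bar c/q$.
* All later steps are accepted. Then $\|v\|=O(\eta^\ell)$, so $x_\ell$ converges. Also $W=O(\ell)$ and $q>\bar c/\|v\|$.

In both cases we have a sequence of Kuhn–Tucker pairs $(v,\nu)$ with $x\to\hat x$, $q\to\infty$, $v\to0$ and $Wv\to0$. Put $\pi=\nu/(1+\nu(T))$. Stationarity and complementarity in (3.1), together with (2.3), give

$$\pi_0\nabla f+\int\phi_x\,d\pi\to0,\qquad\int\phi\,d\pi\to0.$$

If $\psi_q(x)>0$, the leftmost mesh maximizer is a peak, and there $a+\langle b,v\rangle\le0$. Hence $\psi(x)_+\to0$, and $R(x,\pi)\to0$.

By Lemma 5.1, $\hat x$ is regular and $e(x+v,\nu)\to0$. In the first case $x_\ell=\hat x$. In the second, Theorem 3.1 applies to the tail of the sequence. □

## 6. Conclusion.

The corrections to the value, gradient and Hessian all come from eliminating the displacement of the maximizer. The memorandum [1] makes only the first, and its rate can be linear. With all three, local quadratic convergence at a regular solution follows, for a fine enough initial mesh, by substituting the solution into one linear system.

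Our global result concerns Algorithm 5.1 under Assumption 5.1. We make no claim for the first order procedure exactly as printed in [1], or for the second stabilized version outlined there.
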